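# Noisy binary search without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karp and Kleinberg showed that $\Theta(\log n/\varepsilon^2)$ flips are necessary and sufficient to find, within tolerance $\varepsilon$, where a sorted sequence of $n$ biased coins crosses a target probability. We prove that the coins need not be sorted: this bound, and their bound for unknown $\varepsilon$, both hold for arbitrary sequences. We also determine the dependence on the failure probability $\delta$. The optimal expected number of flips is $\Theta((\log n+\log(1/\delta))/\varepsilon^2)$, as for sorted coins. Under a fixed budget the optimum is $\Theta((\log n+(\log\log n)^2\log(1/\delta))/\varepsilon^2)$, and it is attained by an algorithm that knows neither $\varepsilon$ nor $\delta$. For target $1/2$ and small $\varepsilon$, we bring the leading term of the expected cost within a factor $3/2$ of the optimum for sorted coins.

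## 1 Introduction

**1.1 Problem Statements and Main Results** Consider $n$ coins with unknown heads probabilities $p_1,\dots,p_n$, and a target $\tau\in[0,1]$. An algorithm chooses adaptively which coins to flip, and all flips are independent. Put $p_0=-\infty$ and $p_{n+1}=+\infty$, and define the *defect* of an index $i\in\{0,\dots,n\}$ by
$$v(i)=\max\{p_i-\tau,\ \tau-p_{i+1}\}.$$
Call $i$ *$\varepsilon$-good* if $v(i)\le\varepsilon$. Every sequence has a $0$-good index, for example the last $i$ with $p_i\le\tau$.

There are two versions of the problem. The first asks for an $\varepsilon$-good index, for a given $\varepsilon\in(0,1]$. The second asks for a $0$-good index, and measures the cost on an instance $P$ in terms of the unknown gap $\varepsilon(P)=\min_i|p_i-\tau|>0$. The algorithm may fail with probability $\delta$. Throughout, $n\ge16$ and $0<\delta\le1/4$.

When $p_1\le\dots\le p_n$, an index is $\varepsilon$-good exactly when $[p_i,p_{i+1}]$ meets $[\tau-\varepsilon,\tau+\varepsilon]$, and these are the two problems of Karp and Kleinberg [11]. For $\delta=1/4$ they obtained the optimal expected costs $O(\log n/\varepsilon^2)$ and $O((\log n+\log\log(1/\varepsilon(P)))/\varepsilon(P)^2)$. Gretta and Price [7] sharpened the first result. For fixed $\tau$ and $\varepsilon<\min(\tau,1-\tau)/2$, their algorithm makes at most
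$$\frac{1}{C_{\tau,\varepsilon}}\Big(\log_2 n+O\big(\log^{2/3}n\,\log^{1/3}(1/\delta)+\log(1/\delta)\big)\Big)\tag{1.1}$$
flips, where $C_{\tau,\varepsilon}=\Theta(\varepsilon^2)$ is the capacity of the binary channel with output probabilities $\tau\pm\varepsilon$. Both papers assume that the coins are sorted.

We make no assumption on $p_1,\dots,p_n$. For the first version we give a deterministic algorithm that never makes more than
$$O\left(\frac{\log n+(\log\log n)^2\log(1/\delta)}{\varepsilon^2}\right)\tag{1.2}$$
flips (Theorem 3.1). It needs to know only its budget, and it meets (1.2) for all pairs $(\varepsilon,\delta)$ simultaneously. We prove a matching lower bound (Theorem 6.1). Thus $O(\log n/\varepsilon^2)$ flips suffice for arbitrary coins, with failure probability $\exp(-\Theta(\log n/(\log\log n)^2))$, and this failure probability is the best possible. In particular, (1.1) is false for unsorted coins when $\delta=1/n$.

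If only the expected number of flips is limited, the factor $(\log\log n)^2$ disappears. We solve the two versions with expected costs
$$O\left(\frac{\log n+\log(1/\delta)}{\varepsilon^2}\right)\quad\text{and}\quad O\left(\frac{\log n+\log\log(4/\varepsilon(P))+\log(1/\delta)}{\varepsilon(P)^2}\right)\tag{1.3}$$
(Theorem 4.1). These bounds are optimal even for sorted coins.

Finally, for $\tau=1/2$ and small $\varepsilon$ we obtain expected cost $(\frac34\ln n+O(\log(1/\delta)))/\varepsilon^2$ (Theorem 5.1). For sorted coins the optimal coefficient, as $\varepsilon$ and $\delta$ tend to zero, is $\frac12$ in place of $\frac34$ [7].

**1.2 A Naive Algorithm** Ordinary bisection does not need sorted coins. It keeps a left endpoint that appeared to be below $\tau$ and a right endpoint that appeared to be above it, and it ends with two adjacent coins. Making all its comparisons reliable costs $O(\log n\cdot\log(\log n/\delta)/\varepsilon^2)$ flips. We know of no better published bound for arbitrary sequences.

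The analyses that remove the extra factor use the ordering. Those based on multiplicative weights [7, 11] follow the weight of one fixed crossing, towards which every coin points. An unsorted sequence can have many crossings, and its coins can point to different ones. Backtracking [4, 11] abandons an interval when an endpoint appears to be on the wrong side of $\tau$. The difficulty here is a coin close to $\tau$, which may give either answer each time it is tested. In a sorted sequence such a coin is itself a solution. In an unsorted sequence it may lie on a steep descent, far from every good index.

**1.3 Matched Answers and Optimal Algorithms** Our algorithms rest on a deterministic lemma. Suppose that a probe of a coin returns a sign, chosen arbitrarily and perhaps differently each time. We show that $O(\log n+m)$ probes suffice to collect $m$ disjoint pairs of answers, each consisting of a minus at some coin and a plus at the next. The procedure combines weighted medians, as in [1, 11] and in searching with lies [13], with a form of backtracking. Its analysis does not refer to a correct answer.

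A pair at a bad index contains an inaccurate answer, and each inaccurate answer spoils at most one pair. We therefore obtain a list of about $\log n$ indices with small average defect. We select one by a knockout tournament with increasing sample sizes, a standard device [4, 10]. The tournament has $O(\log\log n)$ rounds, which accounts for the extra factor in (1.2).

A squared logarithm also arises in selecting a good coin from an infinite pool. Grossman and Moshkovitz [8] proposed an algorithm with this overhead, and Gong and Sellke [5] proved matching upper and lower bounds. Our lower bound borrows from [5] the idea of an adversary that slowly shifts the apparent bias of a frequently flipped coin. We let the adversary for noiseless binary search choose the direction of each shift, and we give a change of measure that is uniform in $n$, $\varepsilon$ and $\delta$.

**1.4 Applications** Monotonicity is an idealization in several uses of noisy search. On the tennis ladder of [11], a newcomer may do better against a higher-ranked player than against a lower-ranked one. Our algorithms still find a position that is approximately consistent with both neighbors. Similarly, the failure rate of an unreliable software test may rise and fall along a revision history, and one seeks a revision at which it rises through a given level.

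For root finding, let $f:[0,1]\to[0,1]$ be any 1-Lipschitz function with $f(0)\le\tau\le f(1)$, observed through flips with heads probability $f(x)$. Searching a grid of spacing at most $\varepsilon$ finds a point with $|f(x)-\tau|\le2\varepsilon$ using $O(\log(1/\varepsilon)/\varepsilon^2)$ flips, with probability $3/4$. For local optimization, take coins with arbitrary means $\mu_1,\dots,\mu_{n+1}$, simulate $p_i=(1+\mu_i-\mu_{i+1})/2$, and set $\tau=1/2$. If $i$ is $\varepsilon$-good, then neither neighbor of coin $i+1$ exceeds it by more than $2\varepsilon$.

Most work on noisy search concerns a single crossing with a fixed noise rate, for which sharp bounds are known [1, 3, 9]. The closest relaxation of monotonicity that we know is due to Cheshire, Ménard and Carpentier [2]. They bound the error for the second version under a fixed budget, and observe that their proof applies to any sequence that crosses $\tau$ only once. Bisection with backtracking is also used to locate jumps of piecewise constant functions [6].

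One question remains open. We do not know whether the coefficient $\frac34$ can be lowered to $\frac12$ for unsorted coins.

## 2 Reduction to a list of candidates

In this section a *probe* of a coin $x\in\{1,\dots,n\}$ returns an answer in $\{-,+\}$, about which we assume nothing. Coin $0$ supplies unlimited free minus answers, and coin $n+1$ supplies unlimited free plus answers. A *match at $i$* consists of a minus answer from coin $i$ and a plus answer from coin $i+1$.

The *matching procedure* keeps two sets $A,B\subseteq\{1,\dots,n\}$, initially empty. Each coin in $A$ holds an unused minus answer, and each coin in $B$ holds an unused plus answer. Write
$$a=\max(A\cup\{0\}),\qquad b=\min(B\cup\{n+1\}).$$
We maintain $b-a\ge2$. Each index $i\in\{0,\dots,n\}$ has weight $w(i)=8^{-c(i)}$, where
$$c(i)=|\{x\in A:x>i\}|+|\{x\in B:x\le i\}|.$$
Let $W=\sum_i w(i)$ and $L(x)=\sum_{i<x}w(i)$.

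In each step, let $x$ be the smallest coin with $a<x<b$ and $L(x)\ge(W-1)/2$. If there is none, let $x=b-1$. Probe $x$ and act as follows.

1. If the answer is minus and $x<b-1$, insert $x$ into $A$.
2. If the answer is plus and $x>a+1$, insert $x$ into $B$.
3. If the answer is minus and $x=b-1$, report a match at $x$ and delete $b$ from $B$.
4. If the answer is plus and $x=a+1$, report a match at $a$ and delete $a$ from $A$.

Deleting $0$ or $n+1$ has no effect. Every case preserves $b-a\ge2$. An index may be reported many times, but no answer is used in two matches.

LEMMA 2.1. *For every sequence of answers, if the first $N$ probes produce $M$ matches, then*
$$N\ln\tfrac{16}{9}\le\ln n+M\ln\tfrac{128}{9}.$$
*In particular, $N\le2\ln n+5M$.*

*Proof.* Let $\Phi=W-1$. Initially $\Phi=n$. The indices $a,\dots,b-1$ have weight 1 and there are at least two of them, so $\Phi\ge1$ at all times.

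In case 1 we have $x<b-1$, so $L(x)\ge\Phi/2$. The insertion divides the weights of all indices $i<x$ by 8. Hence $\Phi$ falls to at most $\frac9{16}\Phi$.

In case 2, coin $x-1$ lies strictly between $a$ and $b$ and was not chosen, so $L(x-1)<\Phi/2$. Since $w(x-1)=1$, the indices $i\ge x$ have total weight $W-1-L(x-1)>\Phi/2$. The insertion divides these weights by 8, and again $\Phi$ falls to at most $\frac9{16}\Phi$.

In cases 3 and 4, each weight grows by a factor of at most 8. The index $a$, taken before the deletion, keeps weight 1, and $\Phi$ is the sum of the other weights. Hence $\Phi$ grows by a factor of at most 8.

Therefore $1\le n(9/16)^{N-M}8^M$, which is the first claim. The second follows from $\ln(16/9)>0.575$ and $\ln(128/9)<2.655$. □

## 3 A tournament algorithm with a fixed budget

A *measurement of size $s$* flips a coin $x$ afresh $s$ times and returns the frequency $\hat p_x$ of heads. Its *error* is $|\hat p_x-p_x|$. Measurements of coins $0$ and $n+1$ are free and have error zero. Measuring coins $i$ and $i+1$ gives the estimate
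$$\hat v(i)=\max\{\hat p_i-\tau,\ \tau-\hat p_{i+1}\},$$
which differs from $v(i)$ by at most the larger of the two errors.

Let the budget be $T\ge70\ln n$. Put $J=\lceil\log_2\ln n\rceil$ and $m=2^J$, so that $\ln n\le m<2\ln n$. For $0\le j\le J$ define
$$m_j=2^{-j}m,\qquad \alpha_j=2^{-j/2}+\frac1{J+1},\qquad s_j=\left\lfloor\frac{\alpha_jT}{35m_j}\right\rfloor.$$
The quantity inside the floor is at least 1, so
$$s_j\ge\frac{\alpha_jT}{70m_j}.\tag{3.1}$$

In stage 0 the algorithm runs the matching procedure until it has $m$ matches. It answers each probe by a measurement of size $s_0$, returning plus if $\hat p_x\ge\tau$ and minus otherwise. It lists the reported indices, with repetitions.

In stage $j=1,\dots,J$ it divides the current list into $m_j$ pairs. It estimates the defect of every entry by measurements of size $s_j$. From each pair it keeps the entry with the smaller estimate, breaking ties in favor of the first. It outputs the single entry $I$ that survives stage $J$.

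By Lemma 2.1, stage 0 makes at most $7m$ measurements. Stage $j\ge1$ makes at most $4m_j$. Since $\sum_j\alpha_j<5$, the number of flips is at most $\sum_j7m_js_j\le T$.

Let $E_j$ be the sum of the errors of all measurements in stage $j$, and put $Z=\sum_{j=0}^JE_j/m_j$.

LEMMA 3.1. *For every outcome of the flips, $v(I)\le Z$.*

*Proof.* Let $\bar v_j$ be the average defect of the list after stage $j$. A match at $i$ comes from measurements with $\hat p_i<\tau\le\hat p_{i+1}$, so $v(i)$ is at most the sum of their errors. No measurement serves in two matches. Hence $\bar v_0\le E_0/m_0$.

Suppose $i$ defeats $i'$ in stage $j\ge1$, and let $e$ be the sum of the four errors involved. From $\hat v(i)\le\hat v(i')$ we get $v(i)\le v(i')+e$, and so
$$v(i)\le\tfrac12\big(v(i)+v(i')\big)+e.$$
Averaging over the $m_j$ pairs gives $\bar v_j\le\bar v_{j-1}+E_j/m_j$. Finally, $\bar v_J=v(I)$. □

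LEMMA 3.2. *There are numbers $\mu=O(\sqrt{m/T})$ and $\sigma=O(J/\sqrt T)$ such that $\mathbb E\,e^{\lambda Z}\le\exp(\lambda\mu+\lambda^2\sigma^2/2)$ for all $\lambda\ge0$.*

*Proof.* Condition on the history before a measurement of size $s$, and let $\xi$ be its error. Its mean is at most $1/(2\sqrt s)$, and changing one flip changes $\xi$ by at most $1/s$. The exponential moment form of the bounded differences inequality [12] gives, for $t\ge0$,
$$\mathbb E\,e^{t\xi}\le\exp\left(\frac{t}{2\sqrt s}+\frac{t^2}{8s}\right).$$
Pad stage $j$ with errors equal to zero until it has exactly $7m_j$ measurements. Apply the inequality to the measurements in reverse order, with $t=\lambda/m_j$ in stage $j$. This proves the stated bound with
$$\mu=\frac72\sum_{j=0}^J\frac1{\sqrt{s_j}},\qquad \sigma^2=\frac74\sum_{j=0}^J\frac1{m_js_j}.$$
By (3.1) and $\alpha_j\ge2^{-j/2}$, we have $\mu\le\frac72\sqrt{70m/T}\sum_j2^{-j/4}$. By (3.1) and $\alpha_j\ge1/(J+1)$, we have $\sigma^2\le123(J+1)^2/T$. □

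THEOREM 3.1. *There are an absolute constant $C$ and a deterministic algorithm which, given $n$, $\tau$ and $T$, makes at most $T$ flips and outputs an index $I$ with the following property. For all $p_1,\dots,p_n\in[0,1]$ and every $\delta$, with probability at least $1-\delta$,*
$$v(I)\le C\sqrt{\frac{\ln n+(\ln\ln n)^2\ln(1/\delta)}{T}}.$$
*In particular, a budget of the order (1.2) yields an $\varepsilon$-good index with probability at least $1-\delta$.*

*Proof.* If $T<70\ln n$, any output works with $C\ge9$, because $v\le1$. Otherwise, Lemma 3.2 and Markov's inequality give
$$\Pr\big(Z>\mu+\sigma\sqrt{2\ln(1/\delta)}\big)\le\delta.$$
Now apply Lemma 3.1, with $m=O(\log n)$ and $J=O(\log\log n)$. □

## 4 An algorithm with optimal expected cost

The defect of a candidate can be checked using two coins. We can therefore search with constant confidence and obtain high confidence from a separate test, as is done in [9] for fixed noise.

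The algorithm has a tolerance $\varepsilon\ge0$ and runs in phases $k=1,2,\dots$ with accuracies $\gamma_k=2^{1-k}\gamma_1$. For the first version take $\gamma_1=\varepsilon/3$. For the second take $\varepsilon=0$ and $\gamma_1=1/2$. Phase $k$ has two steps.

1. Use Theorem 3.1, with budget $O(\log n/\gamma_k^2)$, to obtain an index $i$ that is $\gamma_k$-good with probability at least $15/16$.
2. Estimate $v(i)$ by measurements of size $\lceil\ln(32k^2/\delta)/(2\gamma_k^2)\rceil$. If $\hat v(i)+\gamma_k\le\varepsilon$, halt and output $i$.

THEOREM 4.1. *For arbitrary $p_1,\dots,p_n$, this algorithm solves either version with probability at least $1-\delta$. Its expected cost satisfies the corresponding bound in (1.3).*

*Proof.* By Hoeffding's inequality, $|\hat v(i)-v(i)|>\gamma_k$ has probability at most $\delta/(8k^2)$ in phase $k$. A wrong output requires this event in some phase, and these probabilities sum to less than $\delta$.

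Call phase $k$ *successful* if $v(i)\le\gamma_k$ and $|\hat v(i)-v(i)|\le\gamma_k$. Given the past, this has probability at least $7/8$.

In the first version every successful phase halts, since $\hat v(i)+\gamma_k\le3\gamma_k\le\varepsilon$. In this case set $k_0=1$.

In the second version let $k_0$ be the first $k$ with $\gamma_k\le\varepsilon(P)/2$. Every index satisfies $|v(i)|\ge\varepsilon(P)$. So in a successful phase $k\ge k_0$ we have $v(i)\le-\varepsilon(P)$, and hence $\hat v(i)+\gamma_k\le0$. Again the algorithm halts.

Phase $k$ costs $O((\log n+\log(k/\delta))/\gamma_k^2)$ flips. For $k\ge k_0$ it is reached with probability at most $8^{-(k-k_0)}$, whereas $\gamma_k^{-2}$ grows by a factor 4 per phase. The expected total is therefore
$$O\big((\log n+\log(k_0/\delta))/\gamma_{k_0}^2\big).$$
This is the first bound in (1.3) when $k_0=1$ and $\gamma_1=\varepsilon/3$. In the second version, $\gamma_{k_0}\ge\varepsilon(P)/4$ and $k_0=O(\log(4/\varepsilon(P)))$ give the second bound. □

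## 5 A random walk algorithm with a small constant

In this section $\tau=1/2$. We reduce the leading constant by answering probes with a sequential test. Set
$$\varepsilon'=0.99\,\varepsilon,\qquad r=\left\lceil\frac{\ln3}{2\varepsilon'}\right\rceil,\qquad s=\left\lceil\frac{20000}{\varepsilon^2}\ln\frac{44\ln n}{\delta}\right\rceil,\qquad \rho=\frac1{2000s\varepsilon^2}.$$

Each step makes one probe of the matching procedure. It flips the chosen coin until the number of heads minus the number of tails reaches $r$ or $-r$, and answers with the sign of this difference.

If the probe produces a match at $i$, then with probability $\rho$ the step ends with a termination test, in the manner of [11, Section 5]. The test estimates $v(i)$ by measurements of size $s$. The algorithm halts with output $i$ if $\hat v(i)\le0.995\,\varepsilon$. By Hoeffding's inequality,
$$\Pr\big(|\hat v(i)-v(i)|>0.005\,\varepsilon\big)\le\frac{\delta}{11\ln n}.\tag{5.1}$$

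Call an answer *false* if it is a minus from a coin with $p>\frac12+\varepsilon'$, or a plus from a coin with $p<\frac12-\varepsilon'$. Let $D_t$ be the number of flips in step $t$, and define
$$X_t=\ln\tfrac{16}9-\ln\tfrac{128}9\cdot\mathbf 1[\text{answer }t\text{ is false}].$$

LEMMA 5.1. *There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and conditional on any history before step $t$,*
$$\mathbb EX_t\ge0.3\qquad\text{and}\qquad \mathbb ED_t\le0.74\,\varepsilon^{-2}\,\mathbb EX_t.$$

*Proof.* Let the probed coin have heads probability $p$, and put $\theta=\operatorname{artanh}|2p-1|$. By the gambler's ruin formulas, the walk exits against its drift with probability $1/(1+e^{2r\theta})$. Its expected length is $r\tanh(r\theta)/\tanh\theta$, interpreted as a limit at $\theta=0$ and $\theta=\infty$. This length equals $r^2$ at $\theta=0$. It is nonincreasing in $\theta$, because its logarithmic derivative is $2r/\sinh(2r\theta)-2/\sinh(2\theta)\le0$.

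The termination test adds at most $2s\rho=0.001/\varepsilon^2$ flips in expectation. As $\varepsilon\to0$, we have $r^2\varepsilon^2\to(\ln3/1.98)^2<0.308$.

If $|p-\frac12|\le\varepsilon'$, no answer is false, so $X_t>0.575$. For small $\varepsilon$ we also have $\varepsilon^2\,\mathbb ED_t\le0.31$, and both claims hold.

Otherwise $\theta\ge2\varepsilon'\ge(\ln3)/r$. The answer is false with probability at most $1/10$, so $\mathbb EX_t>0.309$. Since $\tanh(\ln3)=0.8$,
$$\varepsilon^2\,\mathbb ED_t\le\frac{0.8\,r\varepsilon^2}{\tanh((\ln3)/r)}+0.001.$$
As $\varepsilon\to0$, the right side tends to a limit below $0.8\cdot0.308/\ln3+0.001<0.226$. This is less than $0.74\cdot0.309$. □

THEOREM 5.1. *Let $\tau=1/2$ and $\varepsilon\le\varepsilon_0$. For arbitrary $p_1,\dots,p_n$, the algorithm outputs an $\varepsilon$-good index with probability at least $1-\delta$. Its expected number of flips is at most*
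$$\frac{\frac34\ln n+O(\log(1/\delta))}{\varepsilon^2}.$$

*Proof.* Let $N$ be the number of steps, and let $G$ be the number of matches at $\varepsilon'$-good indices. By (5.1), each such match halts the algorithm with conditional probability at least $\rho/2$. Hence $\mathbb EG\le2/\rho$.

Every other match contains a false answer, and the matches are disjoint. So at any time the number of matches is at most $G$ plus the number of false answers so far. Lemma 2.1 gives, for every integer $k$,
$$\sum_{t\le\min(N,k)}X_t\le\ln n+3G.$$
Take expectations, apply Lemma 5.1 to each step, and let $k\to\infty$. We obtain
$$\mathbb E\sum_{t\le N}D_t\le\frac{0.74(\ln n+6/\rho)}{\varepsilon^2},\qquad \mathbb EN\le\frac{\ln n+6/\rho}{0.3}.$$
Here $1/\rho=O(\log\log n+\log(1/\delta))$. Any fixed multiple of $\ln\ln n$ is at most $0.01\ln n+O(1)$, so the cost bound follows.

The expected number of termination tests is at most $\rho\,\mathbb EN\le(\ln n+6)/0.3\le11\ln n$. A wrong output requires the event in (5.1) to occur in one of them. It therefore has probability at most $\delta$. □

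## 6 Information-theoretic lower bounds

Let $\tau=1/2$ and $\varepsilon\le1/10$. We prove the lower bound for an easier task, in which crossings in either direction are allowed. Call $i$ *acceptable* unless $p_i$ and $p_{i+1}$ are both above $\frac12+\varepsilon$ or both below $\frac12-\varepsilon$. Every $\varepsilon$-good index is acceptable, and for sorted coins the two notions agree.

Two known bounds apply to this task, even in expectation. Karp and Kleinberg [11, Theorem 6.1] show that $\Omega(\log n/\varepsilon^2)$ flips are needed for success probability $3/4$ on sorted coins. Also, $\Omega(\log(1/\delta)/\varepsilon^2)$ flips are needed. Indeed, the constant sequences $\frac12+2\varepsilon$ and $\frac12-2\varepsilon$ have no acceptable index in common. Distinguishing them requires Kullback–Leibler divergence $\Omega(\log(1/\delta))$, and each flip supplies $O(\varepsilon^2)$.

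For the second version, [11, Theorem 6.2] rules out expected cost $o(\log\log(1/\varepsilon(P))/\varepsilon(P)^2)$. Thus every term in (1.3) is necessary. It remains to account for the factor $(\log\log n)^2$ in (1.2).

Suppose an algorithm always makes at most $T$ flips, and on every instance outputs an acceptable index with probability at least $1-\delta$. Let $K\ge1$ be an integer, put $h=5\cdot2^K$, and assume
$$T\ge2^K,\qquad n+1\ge2^{h+1}.\tag{6.1}$$
Set $u=\lceil T/2^K\rceil$, so that $T\le2^Ku\le2T$. Let $\gamma=4\varepsilon/K$ and
$$Q=\{\tfrac12-2\varepsilon+j\gamma:0\le j\le K\}\subseteq[\tfrac14,\tfrac34].$$

By fixing the algorithm's random choices, we may assume that it is deterministic and has average error at most $\delta$ over the instances in $Q^n$. After it has chosen its output $i$, make it flip each of the coins $i$ and $i+1$ another $2T$ times, omitting coins $0$ and $n+1$. The total is now at most $5T$ flips. For $z\in Q^n$, let $P_z(y)$ be the probability of the complete transcript $y$ on instance $z$.

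We next define an experiment in which the coins drift. Flip number $t$ of a coin belongs to that coin's *epoch* $0$ if $t\le u$, and to its epoch $j\ge1$ if $2^{j-1}u<t\le2^ju$. A coin becomes *heavy* when it is chosen for flip number $u+1$. At most $5T/u\le h$ coins become heavy.

Each coin receives a destination when it becomes heavy. Maintain two integers, initially $a=0$ and $b=n+1$. If the new heavy coin $x$ satisfies $x\le(a+b)/2$, its destination is $\frac12-2\varepsilon$, and we replace $a$ by $\max(a,x)$. Otherwise its destination is $\frac12+2\varepsilon$, and we replace $b$ by $\min(b,x)$.

The experiment starts from a vector $z\in Q^n$. In epoch 0, coin $x$ has heads probability $z_x$. At the start of each later epoch, its probability moves by $\gamma$ towards its destination, unless it is already there. Let $R_z$ be the resulting distribution of transcripts. Let $\phi(z,y)\in Q^n$ record each coin's probability at its last flip in $y$, with unflipped coins keeping their initial values.

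LEMMA 6.1. *For every $z$ and every complete transcript $y$, the output of $y$ is not acceptable for the instance $\phi(z,y)$. For fixed $y$, the map $z\mapsto\phi(z,y)$ is at most $(K+1)^h$-to-one.*

*Proof.* Each new heavy coin leaves $b-a$ at least half as large as before. By (6.1), $b-a\ge2$ at the end. All coins with the low destination are at most $a$, as is coin $0$. All coins with the high destination are at least $b$, as is coin $n+1$. Hence no member of the first group is adjacent to a member of the second.

If the output is $i$, each real coin among $i$ and $i+1$ has been flipped at least $2T\ge2^Ku$ times. It has therefore entered epoch $K$ and reached its destination. Coins $i$ and $i+1$ belong to the same group, so $i$ is not acceptable.

For the second claim, $y$ determines the set of heavy coins, and $\phi(z,y)$ agrees with $z$ outside this set. □

The instance $\phi(z,y)$ depends on the whole transcript, so the usual chain rule for divergence does not apply. We bound the likelihood ratio directly.

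LEMMA 6.2. *For every $z\in Q^n$,*
$$\mathbb E_{y\sim R_z}\ln\frac{R_z(y)}{P_{\phi(z,y)}(y)}\le780\,\gamma^2T+\frac h4.$$

*Proof.* Let $N_{x,j}$ be the number of flips of coin $x$ in epoch $j$, and let $N_x=\sum_jN_{x,j}$. Let $S_{x,j}$ be the sum, over those $N_{x,j}$ flips, of the heads indicator minus the current heads probability. The coin, epoch and probability of each flip are determined by the preceding history. Thus $S_{x,j}$ is a sum of at most $5T$ martingale differences, and $\mathbb ES_{x,j}^2\le\mathbb EN_{x,j}/4$. Consequently
$$\mathbb E\sum_{x,j}\frac{S_{x,j}^2}{u}\le\frac{5T}{4u}\le\frac h4.\tag{6.2}$$

Now fix a transcript and a coin $x$ whose last epoch is $k$. The flips in epoch $k$ contribute zero to the log likelihood ratio. For $j<k$, let $p$ be the coin's probability in epoch $j$ and let $q$ be its final probability. Then $|p-q|\le(k-j)\gamma$, and epoch $j$ contributes exactly
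$$N_{x,j}\,KL(p;q)+\lambda S_{x,j},\qquad\text{where }\lambda=\ln\frac{p(1-q)}{q(1-p)}.$$
Here $KL(p;q)$ is the divergence between the two Bernoulli distributions. For $p,q\in[\frac14,\frac34]$ we have $KL(p;q)\le\frac{16}3(p-q)^2$ and $|\lambda|\le\frac{16}3|p-q|$. Also $N_{x,j}\le2^ju$ and $\lambda S_{x,j}\le\lambda^2u/4+S_{x,j}^2/u$. The contribution is therefore at most
$$13\cdot2^ju\,(k-j)^2\gamma^2+S_{x,j}^2/u.$$

Since $\sum_{d\ge1}d^22^{-d}=6$, the first terms sum over $j<k$ to at most $78\cdot2^ku\gamma^2$. For $k\ge1$ we have $N_x>2^{k-1}u$, so this is at most $156N_x\gamma^2$. Coins with $k=0$ contribute nothing. Sum over $x$, use $\sum_xN_x\le5T$, and apply (6.2). □

THEOREM 6.1. *Let $\tau=1/2$ and $\varepsilon\le1/10$. Suppose an algorithm, possibly randomized, always makes at most $T$ flips and on every instance outputs an acceptable index with probability at least $1-\delta$. Then*
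$$T=\Omega\left(\frac{\log n+(\log\log n)^2\log(1/\delta)}{\varepsilon^2}\right).$$

*Proof.* First let $K$ satisfy (6.1). The bound on the average error and Lemma 6.1 give
$$\begin{aligned}\delta&\ge(K+1)^{-n}\sum_y\ \sum_{z':\ y\text{ fails on }z'}P_{z'}(y)\\&\ge(K+1)^{-n-h}\sum_z\sum_yP_{\phi(z,y)}(y).\end{aligned}$$
Every complete transcript has positive probability under $R_z$. By Jensen's inequality and Lemma 6.2,
$$\sum_yP_{\phi(z,y)}(y)=\mathbb E_{y\sim R_z}\frac{P_{\phi(z,y)}(y)}{R_z(y)}\ge\exp\left(-780\gamma^2T-\frac h4\right).$$
There are $(K+1)^n$ choices of $z$. Taking logarithms and substituting $\gamma=4\varepsilon/K$, we find
$$K^2\ln(1/\delta)\le12480\,\varepsilon^2T+K^2h\ln(2K+2).\tag{6.3}$$

If $n$ is bounded by an absolute constant, the theorem follows from $T=\Omega(\log(1/\delta)/\varepsilon^2)$. For larger $n$, take $K=\lfloor\frac12\log_2\ln n\rfloor$, so that $h\le5\sqrt{\ln n}$. We already know that $\varepsilon^2T=\Omega(\log n)$, so (6.1) holds. The last term of (6.3) is $o(\log n)$, and hence $O(\varepsilon^2T)$. Therefore $\varepsilon^2T=\Omega((\log\log n)^2\log(1/\delta))$. Together with $\varepsilon^2T=\Omega(\log n)$, this proves the theorem. □

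Theorems 3.1 and 6.1 thus determine the optimal fixed budget for unsorted coins, up to an absolute constant, jointly in $n$, $\varepsilon$ and $\delta$.
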